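# Exact Consensus by Neighborhood Averaging Is Undecidable for Networked Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the consensus step of Zhang's asynchronous SGD algorithm, in which a random node replaces its own value and those of its neighbors by their average. On some networks this step reaches exact consensus in finite time, and on the others it converges only asymptotically. Existing analyses bound the expected error and do not separate the two cases.

We show that no algorithm can separate them, even for networks with a bounded number of servers whose remaining nodes are linked only to servers. Additionally, the almost sure convergence factor of an $N$-node network cannot be approximated: it is undecidable whether it equals $0$ or is at least $1-(\ln N)^2/N$. In both results the input is only an unweighted undirected graph.

## I. Introduction

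Averaging over a neighborhood is a basic operation of networked computation [3]. Zhang [1] observed that it is the orthogonal projection onto one local consensus constraint, and combined it with the random projection method of [2] to obtain an SGD algorithm with no server and no global clock. The expected speed of such averaging is bounded in terms of eigenvalues in [1] for regular graphs and in [4] for general hypergraphs.

However, a bound in expectation can hide what happens on a typical run. A server linked to every node produces *exact* consensus in one step, and some networks keep this ability without a server. On the three-dimensional cube, for example, the error almost surely becomes zero after finitely many steps, although its expectation is in general positive at all times. So it is natural to ask which topologies reach exact consensus and, more generally, how fast a typical run converges on a given topology.

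In this paper, we prove that neither question has an algorithmic answer. Our contributions are as follows.

- We turn an instance of the Post correspondence problem into a graph that reaches exact consensus if and only if the instance is solvable.
- We deduce that exact consensus is undecidable, already for graphs with a vertex cover of bounded size.
- We show that the almost sure convergence factor, a number in $[0,1]$, cannot be computed within any additive error below $1/2$.
- We give a small example in which adding edges makes this factor worse.

## II. Problem Description

We consider a connected simple graph $G$ on a set $V$ of $N$ nodes. Let $\mathcal N_i$ be the set of neighbors of Node $i$, and call $B_i=\{i\}\cup\mathcal N_i$ its *block*. For $B\subseteq V$ and $x\in\mathbb R^V$, define

$$
(P_Bx)(v)=\begin{cases}\frac1{|B|}\sum_{w\in B}x(w),& v\in B,\\ x(v),& v\notin B.\end{cases}
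$$

The matrix $P_B$ is symmetric and idempotent. The projection step of [1] applies $P_{B_i}$ to each coordinate of the local variables, so it suffices to consider scalar values. We write $1_B$ for the indicator vector of $B$ and $J=\frac1N\mathbf 1\mathbf 1^T$. Note that $P_BJ=JP_B=J$.

We say that $G$ **terminates** if some finite product of the matrices $P_{B_i}$ equals $J$. With independent uniform nodes $i_1,i_2,\dots$, put

$$
\Phi_k=P_{B_{i_k}}\cdots P_{B_{i_1}},\qquad \rho(G)=\lim_{k\to\infty}\|\Phi_k-J\|^{1/k}.
$$

Since $\Phi_k-J$ is a product of the i.i.d. bounded matrices $P_{B_{i_l}}-J$, the limit exists and is constant almost surely by the Furstenberg–Kesten theorem [14].

**Remarks**: (1) If $G$ terminates, a terminating sequence almost surely occurs among the random selections. Then $\Phi_k=J$ for all large $k$, and $\rho(G)=0$. (2) Otherwise, the initial vectors that reach consensus under some schedule form a countable union of proper subspaces, as observed for gossip in [5]. Almost every initial vector then never reaches consensus.

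Finite-time consensus is understood when the designer may choose the operations. Pairwise averaging on a complete graph can terminate exactly when $N$ is a power of two [5], [6]. Averaging over freely chosen sets of size $m$ can terminate exactly when $m$ divides $N$ and both have the same prime factors [7]. With freely chosen weights, every connected graph works [8]. For a prescribed family of stochastic matrices, the *asymptotic* questions are decidable: consensus under every schedule is decidable but NP-hard [9], and consensus under some schedule is decidable in polynomial time [10].

For arbitrary integer matrices, the existence of a zero product is undecidable in dimension three [11] and even two [12], and the Lyapunov exponent cannot be approximated [13]. Several of our ingredients appear in these works. The triangular encoding of words and the use of a rank-one matrix go back to [11]. The passage from zero products to Lyapunov exponents is from [13]. In [12], as here, a wrong step leaves a prime in a denominator that later steps cannot remove.

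Those reductions, however, choose their matrices freely. Here every matrix is an orthogonal projection dictated by one graph, and each node added to the construction brings a new operation that must be controlled. As far as we know, no undecidability result was available even for averaging over an arbitrary prescribed family of sets. The next section presents a construction that handles these restrictions.

## III. Network Design

### A. Problem Reformulation

An instance of the Post correspondence problem (**PCP**) consists of $n$ pairs $(\alpha_\tau,\gamma_\tau)$ of words over $\{0,1\}$. It is solvable if $\alpha_{\tau_1}\cdots\alpha_{\tau_k}=\gamma_{\tau_1}\cdots\gamma_{\tau_k}$ for some $k\ge1$ and some indices $\tau_1,\dots,\tau_k$. Solvability is undecidable for $n=5$ [15], and we fix this $n$.

Let $p$ be an odd prime, to be fixed in Lemma 2. A rational number is *$p$-integral* if its reduced denominator is prime to $p$. All congruences below are modulo $p$ and between $p$-integral quantities.

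Let $M\equiv1$ be an integer larger than $p$, and put $q=p+1$ and $\delta=p/M$. Write $[\alpha]$ for the integer whose base-$q$ digits form the word $\alpha$. For $z\in\mathbb Q^3$, define

$$
A_\tau z=\frac1M\left(z_1,\ \ q^{|\alpha_\tau|}z_2+\delta[\alpha_\tau]z_1,\ \ q^{|\gamma_\tau|}z_3+\delta[\gamma_\tau]z_1\right).\tag{1}
$$

Then $A_\tau\equiv I$. We call $z=A_{\tau_k}\cdots A_{\tau_1}(1,1,1)$, with $k\ge0$, *reachable*. By induction,

$$
z=M^{-k}\left(1,\ q^{|\alpha|}+\delta[\alpha],\ q^{|\gamma|}+\delta[\gamma]\right),
$$

where $\alpha=\alpha_{\tau_1}\cdots\alpha_{\tau_k}$ and $\gamma=\gamma_{\tau_1}\cdots\gamma_{\tau_k}$. The number $q^{|\alpha|}+\delta[\alpha]$ lies in $[q^{|\alpha|},2q^{|\alpha|})$, so it determines first $|\alpha|$ and then $\alpha$.

We will use eleven linear forms and the residues $\lambda_j$ of their values at reachable vectors:

$$
\begin{aligned}
(\ell_1,\dots,\ell_{11})&=\big(z_1,-z_1,\ z_2,-z_2,z_2,\ -z_3,z_3,-z_3,\ \delta(z_2-z_3),\ z_1,-z_1\big),\\
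(\lambda_1,\dots,\lambda_{11})&=(1,-1,\ 1,-1,1,\ -1,1,-1,\ 0,\ 1,-1).
\end{aligned}
$$

The problem now takes the following form:

$$
\text{the instance is solvable}\iff \ell_9(A_\tau z)=0\ \text{ for some }\tau\text{ and some reachable }z.\tag{2}
$$

### B. A Network for PCP

We first describe the sets that carry out the computation, and then add edges so that these sets become blocks.

**Cells.** The node set has four parts $V_1,\dots,V_4$, and we put

$$
R=V_1\cup V_2,\qquad Y=V_2\cup V_3 .
$$

There are also $11n$ sets $W_{\tau j}$, for $1\le\tau\le n$ and $1\le j\le 11$, called *writers*. The writers with first index $\tau$ form *stage* $\tau$ and will apply $A_\tau$. The set $Y$ is scratch space, erased between stages.

The nodes are partitioned into the *cells* listed below. Each cell $C$ has a prescribed residue $\nu(C)$ for its size, and $\nu$ is extended additively to unions of cells. The residues depend on integer parameters $h,t,u_{WW'},\xi_W$.

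| Cell | Part | Writers containing it | Residue $\nu$ |
|---|---|---|---|
| anchors $\mathsf a^+$, $\mathsf a^-$ | $V_1$, $V_4$ | none | $-h$ each |
| register $\mathsf r_j$, $j\ne9$ | $V_1$ if $\lambda_j=1$, $V_4$ if $\lambda_j=-1$ | $W_{\tau j}$, all $\tau$ | see (3) |
| hub $\mathsf h$ | $V_4$ | all | $h$ |
| flag $\mathsf f$ | $V_4$ | $W_{\tau1},W_{\tau,11}$, all $\tau$ | $-2t$ |
| output $\mathsf o$ | $V_1$ | $W_{\tau1},W_{\tau9},W_{\tau,10}$, all $\tau$ | $0$ |
| $\mathsf e$ | $V_2$ | all | $0$ |
| $\mathsf c_{WW'}$, one per unordered pair of distinct writers | $V_3$ | $W,W'$ | see (4) |
| $\mathsf d_W^+$, one per writer | $V_2$ | $W$ | $\xi_W$ |
| $\mathsf d_W^-$, one per writer | $V_3$ | $W$ | such that $\nu(W)=0$ |
| $\mathsf b^+$, $\mathsf b^-$ | $V_2$, $V_3$ | none | such that $\nu(V_2)=\nu(V_3)=-1$ |

For the registers,

$$
\nu(\mathsf r_1)=h-2t,\quad \nu(\mathsf r_{11})=-t,\quad
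\nu(\mathsf r_j)=\begin{cases}t,&j=2,4,5,7,8,\\0,&j=3,6,10.\end{cases}\tag{3}
$$

For writers of different stages, $\nu(\mathsf c_{WW'})=u_{WW'}$. Within a stage, we write $\mathsf c_{kj}$ for the cell of $W_{\tau k}$ and $W_{\tau j}$, where $k<j$, and set

$$
\nu(\mathsf c_{kj})=\begin{cases}t-h,&k=j-1,\\ t,&k=j-2\text{ and }j\in\{3,6,9\},\\0,&\text{otherwise.}\end{cases}\tag{4}
$$

Adding up the table gives $\nu(V_1)=\nu(V_4)=0$. Hence $\nu(R)=-1$ and $\nu(Y)=\nu(R\cup Y)=\nu(V)=-2$.

**States.** Let $s=2\cdot1_R-\mathbf 1$. Let $X_0(z)$ be the vector equal to

- $\pm1$ on $\mathsf a^\pm$, and $0$ on $Y$;
- $\ell_j(z)$ on $\mathsf r_j$;
- $z_1$ on $\mathsf o$, and $-z_1$ on $\mathsf h\cup\mathsf f$.

Put $X_{\tau0}(z)=X_0(z)$. For $1\le j\le11$, obtain $X_{\tau j}(z)$ from $X_{\tau,j-1}(z)$ by overwriting all entries in $W_{\tau j}$ with $\ell_j(A_\tau z)$. The **legal states** are $s$ and all $X_{\tau j}(z)$ with $z$ reachable and $0\le j\le 11$.

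With suitable cell sizes, each overwriting is an averaging step.

**Lemma 1.** *Given an instance, integer parameters and an odd prime $p$, one can compute $M$ and positive integer cell sizes with the following properties.*

*(a) $|C|\equiv\nu(C)$ for every cell $C$.*

*(b) $|R|=N/2$. The anchors have a common size $\kappa$, and all other cells together have at most $\kappa/2$ nodes.*

*(c) For all $\tau$, all $z$ and $1\le j\le 11$,*

$$
P_Ys=X_0(1,1,1),\qquad P_{W_{\tau j}}X_{\tau,j-1}(z)=X_{\tau j}(z),\qquad P_YX_{\tau,11}(z)=X_0(A_\tau z).
$$

*These properties persist when all sizes are multiplied by a positive integer $\Lambda\equiv1$.*

The proof is in Appendix A. By scaling, we assume that every cell has at least $4p$ nodes.

**Edges.** Fix a node $\omega\in\mathsf o$ and put $F=V\setminus\{\omega\}$. Choose disjoint *control classes*

$$
C_F,\,C_Y\subset\mathsf e,\qquad C_R\subset\mathsf b^+,\qquad C_W\subset\mathsf d_W^-\ \text{ for each writer }W.
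$$

Each has $p$ nodes, except that $C_F$ has $m$ nodes, where $m\le|\mathsf e|/2$ is any positive multiple of $p$. All other nodes are *plain*.

Take further integer parameters $\zeta_C$, one per cell, with $\sum_C\zeta_C=-1$. Choose a set $K$ of plain nodes, not containing $\omega$, with $|K\cap C|\equiv\zeta_C$ and $|K\cap C|<p$ for every cell $C$. Let $K'$ be the set of remaining plain nodes. Then $|K|\equiv|K'|\equiv-1$.

The graph $G$ has two kinds of edges:

- every node of a control class $C_B$ is joined to all other nodes of $B$;
- every node of $K$ is joined to every node of $K'$.

Let $B,B'$ be among $F$, $R$, $Y$ and the writers. By the table, $C_B\subseteq B'$ if $B=B'$ or if one of the two sets is $F$ or $Y$. In all other cases $C_B\cap B'=\emptyset$. This relation is symmetric in $B$ and $B'$, so the block of every node in $C_B$ is exactly $B$.

The block of a plain node $v$ consists of $v$, the one of $K,K'$ that does not contain $v$, and some control classes. Its size is therefore divisible by $p$. The graph is connected, since $F$ is a block and $\omega$ is adjacent to $C_R$.

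We call the writers and the blocks of plain nodes **guarded**. Every guarded block has size divisible by $p$, and the only other blocks are $F$, $R$ and $Y$. We summarize the intended use of the network in Alg. 1.

> **Algorithm 1** A terminating schedule from a PCP solution $\tau_1,\dots,\tau_k$
>
> 1. Average over $F$, then $R$, then $Y$.
> 2. For $\tau=\tau_1,\dots,\tau_{k-1}$, average over $W_{\tau1},\dots,W_{\tau,11}$ and then $Y$.
> 3. Average over $W_{\tau_k1},\dots,W_{\tau_k9}$.
> 4. Average over $F$.

### C. Theoretical Results

In this part, we state the main results and the two further lemmas behind them.

**Theorem 1** (Exact Consensus). *There is an absolute constant $c$ such that no algorithm decides whether a given connected graph with a vertex cover of size at most $c$ terminates.*

**Theorem 2** (Convergence Speed). *No algorithm distinguishes the connected graphs with $\rho(G)=0$ from those with*

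$$
\rho(G)\ge1-\frac{(\ln N)^2}{N}.
$$

*Moreover, for no $\varepsilon<1/2$ is there an algorithm that computes $\rho(G)$ within additive error $\varepsilon$.*

The main task is to exclude schedules other than Alg. 1. The next lemma says that a guarded block used out of turn has a sum that is not divisible by $p$.

**Lemma 2.** *The parameters and the prime $p$ can be chosen, depending only on $n$, so that the following holds in every network constructed above. Let $B$ be guarded, and let $Q$ be a possibly empty product of factors $P_R$ and $P_Y$. Then $\langle1_B,Qy\rangle\not\equiv0$ in each of these cases:*

*(a) $y=1_{B'}$ with $B'$ guarded, where $B'\ne B$ or $Q$ is nonempty;*

*(b) $y$ is legal, and the rightmost factor of $P_BQ$ does not map $y$ to a legal state.*

**Lemma 3.** *With this choice, $G$ terminates if and only if the PCP instance is solvable.*

The proofs are deferred to Appendices B–D.

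**Remarks**: (a) A vertex cover can be viewed as a set of servers, with all other nodes communicating only through them. With one server the network always terminates. Theorem 1 says that with a fixed larger number, termination is undecidable. We have not optimized $c$. (b) The mean-square convergence factor is the spectral radius of the rational matrix $\frac1N\sum_i(P_{B_i}-J)\otimes(P_{B_i}-J)$, so it is computable. By Theorem 2, no computable quantity, spectral or otherwise, approximates the almost sure factor on all graphs.

## IV. Discussions of Practical Implications

### A. Node Selection

Termination depends only on which sequences of nodes are possible. Theorem 1 therefore applies to any positive selection probabilities, and also to a central controller that chooses the schedule. If gradient steps are mixed in at random as in [1], a terminating sequence still occurs uninterrupted infinitely often. On a terminating graph, the SGD iterate is thus exactly feasible infinitely often, almost surely.

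### B. Communication Overhead

No computable function of $N$ bounds the length of the shortest terminating schedule on all terminating graphs. Otherwise, trying every schedule up to that length would decide termination.

### C. Other Averaging Protocols

The blocks of $G$ are the edges of a hypergraph, and they form a clique coverage of the square of $G$. So finite-time convergence is also undecidable for hypergraph averaging [4] and for clique-gossip averaging with a prescribed coverage [7].

## V. Examples

The networks of Sec. III are very large, so we illustrate the phenomenon by exact calculations on small graphs.

### A. The Cube

On the cube $\{0,1\}^3$, select the nodes $000,111,100,011$ in this order. The first two blocks partition the nodes. So do the last two, and each of them contains two nodes from each of the first two. The product is $J$, and $\rho=0$.

### B. With Connectivity Increasing

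On a $k$-regular graph, the denominators of all products divide powers of $k+1$. Termination therefore requires every prime factor of $N$ to divide $k+1$. In particular, none of the 30-node graphs simulated in [1] terminates.

Adding the four long diagonals to the cube gives $K_{4,4}$, which also fails this condition. There $8\cdot5^k(\Phi_k-J)$ is a nonzero integer matrix for every $k$, so $\rho\ge1/5$. Better connectivity can thus slow down a typical run.

## VI. Conclusion

In this paper, we asked which networks reach exact consensus under neighborhood averaging. We showed that the question is undecidable, even with a bounded number of servers, and that the almost sure convergence factor admits no nontrivial additive approximation. Our networks have very unequal degrees. The same questions for regular graphs, for bounded-degree graphs and for pairwise gossip are left for future work.

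## Appendix

### A. Proof of Lemma 1

The identities and inequalities in (b) and (c) are unchanged by a common scaling of the sizes. It therefore suffices to find positive $p$-integral sizes, and then multiply them by a common denominator congruent to $1$.

*Step 1: balancing the registers.* Choose positive integer sizes with the prescribed residues for $\mathsf h,\mathsf f,\mathsf o,\mathsf e$, all $\mathsf c_{WW'}$, all $\mathsf d_W^+$, and all registers except $\mathsf r_1,\mathsf r_4,\mathsf r_7$. Require $|\mathsf r_2|>|\mathsf r_{10}|+|\mathsf o|$. Define the other three register sizes by

$$
\begin{gathered}
|\mathsf r_1|+|\mathsf o|-|\mathsf h|-|\mathsf f|=|\mathsf r_2|+|\mathsf r_{11}|-|\mathsf r_{10}|,\\
|\mathsf r_4|=|\mathsf r_3|+|\mathsf r_5|,\qquad|\mathsf r_7|=|\mathsf r_6|+|\mathsf r_8|.
\end{gathered}\tag{5}
$$

They are positive and have the residues in (3). Once the anchors have equal size, (5) says that $X_0(z)$ has sum zero for every $z$.

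*Step 2: the sum seen by a writer.* Fix $W=W_{\tau j}$ and put $z'=A_\tau z$. Let $\Sigma$ be the sum of $X_{\tau,j-1}(z)$ over $W$, regarded as a linear form in $z'$. It does not depend on the sizes still to be chosen. For $j=1$,

$$
\Sigma=(|\mathsf r_1|+|\mathsf o|-|\mathsf h|-|\mathsf f|)\,Mz_1',
$$

whose coefficient is positive and congruent to $0$. For $j\ge2$, with $|\mathsf r_9|=\nu(\mathsf r_9)=0$,

$$
\Sigma=|\mathsf r_j|\,\ell_j(z)+\sum_{k<j}w_{kj}\,\ell_k(z').
$$

Here $w_{kj}$ is the number of nodes of $W$ last overwritten by $W_{\tau k}$. It equals $|\mathsf c_{kj}|$, plus $|\mathsf h|+|\mathsf e|$ if $k=j-1$, plus $|\mathsf f|$ if $(k,j)=(1,11)$, plus $|\mathsf o|$ if $(k,j)$ is $(1,9)$ or $(9,10)$. Since $A_\tau\equiv I$, we have, coefficient by coefficient,

$$
\Sigma\equiv\nu(\mathsf r_j)\ell_j+t\ell_{j-1}+\begin{cases}t\ell_{j-2},&j=3,6,9,\\-2t\ell_1,&j=11,\\0,&\text{otherwise.}\end{cases}
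$$

The right side is congruent to zero in every case:

- for $j=2,4,5,7,8$, because $\nu(\mathsf r_j)=t$ and $\ell_j=-\ell_{j-1}$;
- for $j=3,6,9$, because $\nu(\mathsf r_j)=0$ and $\ell_{j-1}=-\ell_{j-2}$;
- for $j=10$, because $\nu(\mathsf r_{10})=0$ and $\ell_9\equiv0$;
- for $j=11$, because it equals $(t+t-2t)z_1'$.

*Step 3: making the average exact.* Write $\Sigma=L_W\ell_j(z')+\Psi$ as follows. For $j\ne9$, the form $\ell_j$ is a signed coordinate, and we choose $L_W$ so that $\Psi$ does not involve that coordinate. For $j=9$, we take $L_W=pM$, so that $L_W\ell_9(z')=p^2(z_2'-z_3')$. By Step 2, $L_W\equiv0$ and $\Psi\equiv0$.

Inverting (1) gives

$$
z_1=Mz_1',\qquad z_2=q^{-|\alpha_\tau|}\big(Mz_2'-p[\alpha_\tau]z_1'\big),\qquad z_3=q^{-|\gamma_\tau|}\big(Mz_3'-p[\gamma_\tau]z_1'\big).
$$

Hence, as $M\to\infty$, we have $L_W\to+\infty$ while the coefficients of $\Psi$ stay bounded.

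The form $\Psi$ is zero for $j\le2$. It involves only $z_1'$ for $3\le j\le5$, and only $z_1',z_2'$ for $6\le j\le8$. So for every $j$, each coordinate occurring in $\Psi$ appears with both signs among $\ell_1,\dots,\ell_{j-1}$. We can therefore write

$$
-\Psi=\sum_{k<j}\theta_k\ell_k(z')
$$

with $\theta_k\ge0$, $\theta_k\equiv0$, and $\theta_k$ bounded in $M$.

Add $\theta_k$ to $|\mathsf c_{kj}|$. Now $\Sigma=L_W\ell_j(z')$ exactly. The sum seen by any other writer is unchanged, because $\mathsf c_{kj}$ holds $0$ just before $W_{\tau k}$ is used. We make this correction for every writer.

*Step 4: the remaining cells.* Define $|\mathsf d_W^-|$ by $|W|=L_W$. It has the prescribed residue. It is positive for all $W$ once $M$ is large, and such an $M\equiv 1$ is found by search. Next choose $|\mathsf b^\pm|>0$ so that $|V_2|=|V_3|\equiv-1$. Finally, choose a common anchor size $\kappa\equiv-h$ large enough for (b).

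The vector $X_0(1,1,1)=1_{V_1}-1_{V_4}$ has sum zero, so $|V_1|=|V_4|$ and $|R|=N/2$. The first identity in (c) follows from $|V_2|=|V_3|$. The second follows from $\Sigma=|W|\,\ell_j(z')$.

For the third, $X_{\tau,11}(z)$ and $X_0(A_\tau z)$ agree outside $Y$. Both have sum zero, since averaging preserves sums, and the latter vanishes on $Y$. So the former has average zero on $Y$. ∎

### B. Proof of Lemma 2

The calculations below show that every inner product in the lemma is congruent to the value of a polynomial in the parameters with coefficients in $\mathbb Z[1/2]$. We eliminate $\zeta_{\mathsf b^-}$ using $\sum_C\zeta_C=-1$.

These polynomials depend on neither $p$ nor the instance, and there are finitely many of them. Indeed, the residue of $X_{\tau j}(z)$ does not depend on the reachable $z$, and $Q$ has at most seven residues by Step 3. Plain nodes matter only through their cells, their sides, and whether they coincide.

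It suffices to show that none of these polynomials is identically zero. We then choose integer parameters at which all are nonzero, and an odd prime dividing none of the numerators. In this proof, "nonzero" refers to polynomials.

In case (b), the hypothesis and Lemma 1 give three restrictions.

- If $y=s$, then $Q$ is empty, since $P_Rs=s$ and $P_Ys$ is legal.
- If $y=X_{\tau j}(z)$ with $j\in\{0,11\}$ and $Q$ is nonempty, then the rightmost factor of $Q$ is $P_R$.
- If $y=X_{\tau j}(z)$ and $Q$ is empty, then $B$ is neither $W_{\tau j}$ nor $W_{\tau,j+1}$.

*Step 1: two distinct writers, $Q$ empty.* If they belong to different stages, $\nu(W\cap W')$ contains the term $u_{WW'}$. Within one stage, it is one of $t$, $h+t$, $h$ and $h-2t$.

*Step 2: a writer $W$ and a legal state, $Q$ empty.* For $y=s$, the inner product is congruent to $2\nu(W\cap R)$, which contains $2\xi_W$.

Now let $y=X_{\tau j}(z)$. If $j\ge1$ and $W$ is in another stage, the coefficient of $u_{W,W_{\tau1}}$ is $1$, because that pair cell holds $\lambda_1=1$ and $\mathsf d_W^-$ holds $0$. If $j=0$, we may take $\tau$ to be the stage of $W$. So let $W=W_{\tau k}$ with $k\notin\{j,j+1\}$.

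Suppose $k\ge j+2$. Among the cells of $W$ whose residues involve $h$, all but the hub hold $0$. The coefficient of $h$ is thus the hub's value, which is $-1$ for $j=0$ and $\lambda_j$ otherwise. This is nonzero unless $j=9$. In that case $k=11$, and the register and the flag contribute $t-2t=-t$.

Suppose $k<j$. Since $|W|\equiv0$, the inner product is congruent to $\sum_{v\in W}(y(v)-\lambda_k)$. Only cells overwritten after step $k$ contribute. Apart from $\mathsf e$ and $\mathsf o$, which have residue zero, these are the hub, the cells $\mathsf c_{ki}$ with $k<i\le j$, and the flag when $(k,j)=(1,11)$. The coefficient of $t$ is therefore the sum of

- $\lambda_{k+1}-\lambda_k$;
- $\lambda_{k+2}-\lambda_k$, if $k\in\{1,4,7\}$ and $j\ge k+2$;
- $4$, if $(k,j)=(1,11)$.

This sum is $2$ for $(k,j)=(1,11)$, and $-3$ for $k=7$ and $j\ge9$. In all other cases it is $\lambda_{k+1}-\lambda_k\ne0$.

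*Step 3: a formula for nonempty $Q$.* For a $p$-integral vector $x$, let $x_i$ denote its sum over $V_i$, and let $x_R=x_1+x_2$. Recall that $|V_1|\equiv0$ and $|V_2|\equiv|V_3|\equiv-1$. In particular, $P_R$ and $P_Y$ are $p$-integral.

Modulo $p$, the vector $P_Rx$ equals $-x_R$ on $R$. Then $P_YP_Rx$ equals $-(x_R+x_3)/2$ on $Y$, and a further $P_R$ spreads this value over $R$. Thus

$$
P_RP_YP_R\equiv P_{R\cup Y}.
$$

The matrix $P_{R\cup Y}$ absorbs $P_R$ and $P_Y$ on both sides. Hence every nonempty $Q$ is congruent to one of the six matrices in the table below.

Let $U$ be the union of the blocks occurring in $Q$. If $x$ and $y$ both have sum congruent to zero, direct substitution gives

$$
\langle x,Qy\rangle\equiv\sum_{v\notin U}x(v)y(v)-\tfrac12\Gamma,\tag{6}
$$

with $\Gamma$ as follows.

| $Q$ | $\Gamma$ |
|---|---|
| $P_R$ | $2x_Ry_R$ |
| $P_Y$ | $(x_1+x_4)(y_1+y_4)$ |
| $P_RP_Y$ | $2x_Ry_1+x_4(y_1+y_4)$ |
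| $P_YP_R$ | $2x_1y_R+(x_1+x_4)y_4$ |
| $P_YP_RP_Y$ | $x_1y_1+x_4y_4$ |
| $P_{R\cup Y}$ | $x_4y_4$ |

To check the longer products, note that $P_RP_Yy$ is congruent to $(y_4-y_1)/2$ on $R$ and to $(y_1+y_4)/2$ on $V_3$. A further $P_Y$ gives $y_4/2$ on $Y$. The row for $P_YP_R$ follows by transposition.

*Step 4: $x=1_W$ for a writer $W$, $Q$ nonempty.* Let $y$ be the indicator of a writer or a legal state other than $s$. Both $x$ and $y$ vanish on $\mathsf b^\pm$, and all other cells have residues that are homogeneous linear in the parameters. So the sum in (6) is homogeneous of degree one and $\Gamma$ is homogeneous of degree two. It suffices to show that one of them is nonzero.

The residues $x_1,x_4,y_1,y_4$ involve only $h$ and $t$. We use the following facts.

- For $x=1_{W_{\tau k}}$, the coefficient of $h$ in $x_4$ is $1$. In $x_1$ it is $1$ if $k=1$ and $0$ otherwise. Also $x_R\equiv x_1+\xi_{W_{\tau k}}$. The same applies to $y$ when it is the indicator of a writer.
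- For $y=X_{\tau j}(z)$ with $1\le j\le10$, the hub and the flag are the only cells of $V_4$ whose values can differ from $-1$ modulo $p$. We get

$$
y_1\equiv0,\qquad y_4\equiv(\lambda_j+1)h-4t,\qquad y_R\equiv\sum_{k\le j}\lambda_k\xi_{W_{\tau k}}.
$$

For these $y$, the residues $x_4$, $y_4$, $x_1+x_4$ and $y_1+y_4$ are nonzero, and each of $x_R,y_R$ involves some $\xi$. This settles rows 1, 2 and 6.

In rows 3 and 4, the second term is nonzero and free of $\xi$, while the first is either zero or involves some $\xi$. In row 5, the coefficient of $h^2$ is $1$ or $2$ if $y$ is a writer indicator, and $\Gamma\equiv x_4y_4$ if $y$ is a state.

It remains to treat $j\in\{0,11\}$. Here $y\equiv-1$ on $V_4$, and $Q$ contains $P_R$. If $Q$ also contains $P_Y$, or if $j=0$, the sum in (6) is $-x_4$, which is nonzero. If $Q=P_R$ and $j=11$, the formula for $y_R$ above still holds, so $\Gamma$ is nonzero.

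*Step 5: one plain block.* All vectors considered are constant on control classes, whose sizes are divisible by $p$. These classes therefore contribute nothing modulo $p$.

Let $v$ be plain, and let $y$ be a writer indicator or a legal state allowed in (b). Then $g=Qy$ is constant on each cell $C$, with a residue $g(C)$ free of $\zeta$. Its total sum is congruent to zero, so

$$
\langle1_{B_v},g\rangle\equiv g(v)\pm\sum_C\zeta_C\,g(C).
$$

Under the constraint $\sum_C\zeta_C=-1$, this depends on $\zeta$ unless all the $g(C)$ are the same polynomial. In that event $\langle1_W,g\rangle\equiv0$ for every writer $W$, whatever the parameters and the prime. This contradicts Step 1, 2 or 4.

The case in which $B$ is a writer and $B'$ is a plain block follows by transposing $Q$.

*Step 6: two plain blocks.* Let $x=1_{B_v}$ and $y=1_{B_w}$. If $Q$ is empty, then $v\ne w$. The size $|B_v\cap B_w|$ is congruent to $-1$ when $v,w$ lie on the same side, and to $2$ otherwise.

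If $Q$ is nonempty, add a variable $\theta$ to $\zeta_{\mathsf b^+}$ and subtract it from $\zeta_{\mathsf a^-}$. Each of $(x_1,x_R,x_4)$ and $(y_1,y_R,y_4)$ changes by $\pm\theta(0,1,-1)$. The sum in (6) is affine in $\theta$. The coefficient of $\theta^2$ in $\Gamma$ is $\pm2$ in row 1 and $\pm1$ in every other row. So the polynomial is nonzero. ∎

### C. Proof of Lemma 3

Let $\sigma=1_{\{\omega\}}-\frac1N\mathbf 1$. For every vector $x$ with sum zero,

$$
\langle\sigma,x\rangle=x(\omega),\qquad P_Fx=\frac{N}{N-1}\langle\sigma,x\rangle\,\sigma.\tag{7}
$$

Also $P_R\sigma=s/N$, since $\omega\in R$ and $|R|=N/2$.

Suppose the instance is solvable, and apply Alg. 1 to a vector with sum zero. By (7) and Lemma 1, just before the last step the vector is a multiple of $X_{\tau_k9}(z)$, where $z=A_{\tau_{k-1}}\cdots A_{\tau_1}(1,1,1)$. This state has value $\ell_9(A_{\tau_k}z)=0$ at $\omega$, so the last step sends it to zero. The product also fixes $\mathbf 1$, and hence equals $J$.

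Now suppose the instance is not solvable. Let $\mathcal L$ consist of $\sigma$ and the legal states. We prove that

$$
\langle x',Tx\rangle\ne0\quad\text{for all }x,x'\in\mathcal L\text{ and all products }T\text{ of block projections}.\tag{8}
$$

Since $J\sigma=0$, this shows that no product equals $J$.

Take a counterexample with the fewest factors. Minimality has three consequences.

1. No two adjacent factors are equal, by idempotence.
2. No factor is $P_F$. If $T=T_2P_FT_1$, then (7) gives $\langle x',T_2\sigma\rangle\langle\sigma,T_1x\rangle=0$, and we have a shorter counterexample.
3. The rightmost factor does not map $x$ to a nonzero multiple of an element of $\mathcal L$. Since the factors are symmetric, the same holds for the leftmost factor and $x'$.

A block that avoids $\omega$, such as $Y$, fixes $\sigma$, and $P_R\sigma=s/N$. So if $x=\sigma$ and $T$ is nonempty, its rightmost factor belongs to a guarded block containing $\omega$. The analogous statement holds for $x'$.

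*Case 1: $T$ has no guarded factor.* Suppose first that one of $x,x'$ is $\sigma$. Then $T$ is empty, and the inner product is the value of the other vector at $\omega$. This value is positive, except for a state $X_{\tau9}(z)$. There it is $\ell_9(A_\tau z)$, which is nonzero by (2).

Suppose next that both vectors are legal. Legal states arise from $s$ by averaging, so $x'$ and $Tx$ have sum zero and entries in $[-1,1]$. The vector $x'$ equals $\pm1$ on $\mathsf a^\pm$. The vector $Tx$ equals $-1$ on $\mathsf a^-$, because this cell meets neither $R$ nor $Y$.

By Lemma 1(b), the sum of $Tx$ over $\mathsf a^+$ is then at least $\kappa/2$. Splitting the inner product over $\mathsf a^-$, $\mathsf a^+$ and the remaining nodes gives

$$
\langle x',Tx\rangle\ge\kappa+\frac\kappa2-\frac\kappa2>0 .
$$

*Case 2: $T$ has a guarded factor.* Write

$$
T=Q_kP_{D_k}Q_{k-1}\cdots Q_1P_{D_1}Q_0,
$$

where the blocks $D_i$ are guarded and each $Q_i$ is a possibly empty product of $P_R$ and $P_Y$.

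Call a vector *marked at* a guarded block $D$ if it is a nonzero rational multiple of a vector that equals $1/|D|$ on $D$ and is $p$-integral outside $D$. Since $p$ divides $|D|$, we have three facts.

- **(M1)** If $y$ is $p$-integral and $\langle1_D,y\rangle\not\equiv0$, then $P_Dy$ is marked at $D$. To see this, divide by $\langle1_D,y\rangle$.
- **(M2)** A vector marked at $D$ has a nonzero multiple congruent to $1_D$. To see this, multiply the normalized vector by $|D|$.
- **(M3)** Two vectors marked at $D$ are not orthogonal. After normalization, their inner product is $1/|D|$ plus a $p$-integral number.

We claim that $P_{D_1}Q_0x$ is marked at $D_1$. If $x$ is legal, this follows from consequence 3, Lemma 2(b) and (M1). If $x=\sigma$, then $Q_0$ is empty and $\omega\in D_1$. The vector $P_{D_1}\sigma$ equals $(1-|D_1|/N)/|D_1|$ on $D_1$ and $-1/N$ elsewhere. It is marked because $N\equiv-2$ and $1-|D_1|/N\equiv1$.

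If $y$ is marked at $D_i$ with $i<k$, then $P_{D_{i+1}}Q_iy$ is marked at $D_{i+1}$. This follows from (M2), Lemma 2(a) and (M1), since $Q_i$ is $p$-integral and consequence 1 supplies the hypothesis of Lemma 2(a). By induction,

$$
y=P_{D_k}Q_{k-1}\cdots P_{D_1}Q_0x
$$

is marked at $D_k$.

The argument for the first factor, applied at the other end, shows that $y'=P_{D_k}Q_k^Tx'$ is also marked at $D_k$. Since $P_{D_k}$ is symmetric and idempotent, $\langle x',Tx\rangle=\langle y',y\rangle$, which is nonzero by (M3).

Both cases contradict the choice of $T$, so (8) holds. ∎

### D. Proofs of Theorems 1 and 2

Since $n=5$, the parameters and the prime of Lemma 2 are absolute constants, and so is the number of cells. In particular, $|K|$ is bounded by an absolute constant. By Lemma 1, the graph is computable from the PCP instance.

*Proof of Theorem 1.* Take $m=p$. Every edge has an endpoint in $K$ or in a control class, so $G$ has a vertex cover of size at most $|K|+(11n+3)p$. By Lemma 3, deciding termination for these graphs would decide PCP. ∎

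*Proof of Theorem 2.* Take $m=p\lfloor|\mathsf e|/(2p)\rfloor\ge|\mathsf e|/4$. The block $B_\omega$ is disjoint from $C_F$, and its size

$$
d=1+|K|+(3n+1)p
$$

is bounded by an absolute constant. The ratio $N/|\mathsf e|$ is unchanged by the scaling in Lemma 1. So we can compute a scale $\Lambda$ large enough that $2d/m\le(\ln N)/N$.

If the instance is solvable, then $G$ terminates and $\rho(G)=0$. Suppose it is not solvable.

Call a step of the random process *idle* if its node lies outside $B_\omega$, and the most recent earlier selection from $C_F\cup B_\omega$ exists and belongs to $C_F$. A node outside $B_\omega$ has a block $B\subseteq F$, and then $P_BP_F=P_F$. Hence idle steps do not change $\Phi_k$.

Whether the most recent selection from $C_F\cup B_\omega$ lies in $B_\omega$ is a two-state Markov chain, and this event has stationary probability $d/(d+m)$. Let $k'$ be the number of non-idle steps among the first $k$. By the ergodic theorem, almost surely

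$$
\limsup_{k\to\infty}\frac{k'}{k}\le\frac dN+\frac d{d+m}\le\frac{2d}m .
$$

By Lemma 3, $\Phi_k-J\ne0$. Multiplying this matrix by $N$ and by the sizes of the $k'$ non-idle blocks gives an integer matrix. Therefore $\|\Phi_k-J\|\ge N^{-k'-1}$, and

$$
\rho(G)\ge N^{-2d/m}\ge1-\frac{2d\ln N}{m}\ge1-\frac{(\ln N)^2}{N}.
$$

An algorithm distinguishing the two cases would thus decide PCP.

Finally, given $\varepsilon<1/2$, increase $\Lambda$ until also $1-(\ln N)^2/N>2\varepsilon$. An approximation of $\rho(G)$ within $\varepsilon$ would then distinguish the two cases. ∎
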